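# Why Is This Action Necessary? On the Efficient Learnability of Unobserved Planning Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In unobserved domain learning we see which actions were executed but nothing about the states, not even which state variables exist. Bachor, Dekker, and Behnke (2025) proposed to infer variables from the assumption that no action of a plan can be dropped (well-justification). Their efficient construction spends one variable per observed step, and minimizing the number of variables is NP-hard. This leaves open whether a domain that generalizes to unseen plans can be found efficiently.

We show that it can if each of the $n$ actions adds at most a constant number $k$ of variables. From well-justified plans alone, a polynomial-time learner with STRIPS hypotheses makes at most $k(n+1)^{2k+2}$ mistakes and learns under every distribution of plans. If the number of preconditions is bounded instead, the same method identifies the set of valid plans exactly from polynomially many counterexamples. Both results extend to lifted domains, with bounds independent of the number of objects.

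For hypotheses of polynomial size, $n^{k-o(1)}$ mistakes are unavoidable. Unless NP = RP, efficient learning is impossible if we drop the bound on additions, ask for perfect justification, or replace justified plans by plans labeled as valid or invalid.

## Introduction

A planner needs a domain model, and writing one by hand is laborious. *Domain learning* aims to obtain the model from recorded plans. In its most demanding form, the records consist of action names only, so the learner has to invent the state variables along with the preconditions and effects.

Valid plans alone do not force it to invent anything, since they are all valid in the domain without variables. Bachor, Dekker, and Behnke (2025) therefore assume that the plans are non-redundant and ask for a domain in which they remain so. For well-justified plans, they construct such a domain in polynomial time, using a separate variable for each step. They also prove that it is NP-complete to decide whether three variables suffice.

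The purpose of a learned domain is to be right about plans that have not been seen yet, and neither result settles whether this is achievable. A domain that grows with the data comes with no guarantee on new plans. A smallest domain would come with one, but is hard to find.

We show that there is an efficient solution between these extremes. Suppose that each action adds at most $k$ variables. Preconditions and deletions are unrestricted, and the hidden state space may be exponentially large. Then any collection of well-justified plans over $n$ actions can be explained efficiently with $n^{O(k)}$ variables, and the resulting domain generalizes (Theorems 1 and 2, Corollary 1).

The reason is that a necessary action tells us two things. The plan without it is invalid, and the variable responsible is one of the few that this action adds. The second piece of information is essential: if we are instead given arbitrary plans labeled as valid or invalid, learning is NP-hard already for $k=1$ (Theorem 6).

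A failed action similarly points to one of its preconditions. Our method therefore also yields an agent that never observes a state, yet solves any sequence of solvable tasks with polynomially many failures and requests for help in total, provided the number of preconditions is bounded (Corollary 2).

After reviewing earlier work and fixing definitions, we present the learner for bounded additions. We then apply it to bounded preconditions and to lifted domains, and we close with lower bounds.

## Related Work

Justified plans were introduced by Fink and Yang (1992) and brought to domain learning by Bachor and Behnke (2024), who assume fully observed states. The closest work to ours is that of Bachor, Dekker, and Behnke (2025). We use their formalism, and our hypotheses are built from the least restrictive witness variables in the proof of their Lemma 5. Our contribution is a rule that decides which steps can share a witness.

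Polynomial learning guarantees are known when states are observed. Walsh and Littman (2008) study both bounded preconditions and teachers who supply plans. Stern and Juba (2017) and Juba, Le, and Stern (2021) learn safe models. Amir and Chang (2008) allow partial observations of a known set of variables.

Among the methods that use actions only, LOCM (Cresswell, McCluskey, and West 2013) is heuristic. SIFT (Gösgens, Jansen, and Geffner 2025) is sound and complete given suitable traces, but it assumes that every effect changes the state, and it enumerates sets of action patterns. We borrow its notion of a pattern and need neither the assumption nor the enumeration of sets. Núñez-Molina, Gómez, and Geffner (2025) train transformers on valid and invalid traces and evaluate generalization experimentally. Like us, they use the fact that a variable's value is determined by the last action affecting it. Automata learning (Angluin 1987) is polynomial in the number of states, which can be exponential in the size of the domain. We know of no earlier polynomial-time, distribution-free guarantee for hidden variables that actions may set and reset freely.

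Several ideas come from learning theory. Pitt and Valiant (1988) showed that larger hypotheses can circumvent NP-hardness. Blum and Singh (1990) learn $k$-term DNF formulas by larger DNF formulas, which is the closest Boolean analogue of our result. Applying the highest-ranked rule not yet refuted is familiar from decision lists and nested differences (Rivest 1987; Helmbold, Sloan, and Warmuth 1990). In our case each plan induces its own ranking. Our lower bounds adapt the approximate fingerprints of Angluin (1990) and use a hardness theorem of Alekhnovich et al. (2008).

## Problem Definition

We work with STRIPS (Fikes and Nilsson 1971) over a known set $A$ of $n$ actions. We write $[k]=\{1,\dots,k\}$ and assume $k\ge1$.

**Definition 1.** *A domain $\delta$ consists of a finite set of variables and, for every $a\in A$, sets $\mathrm{pre}(a)$, $\mathrm{del}(a)$, and $\mathrm{add}(a)$ of variables with $(\mathrm{pre}(a)\cup\mathrm{del}(a))\cap\mathrm{add}(a)=\emptyset$. We say that $a$ requires, deletes, and adds the members of these sets.*

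### Planning

A *state* is a set of variables. An action $a$ is applicable in a state $X$ if $\mathrm{pre}(a)\subseteq X$, and it leads to $(X\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. A *plan* $\pi=(\pi_0,\dots,\pi_{|\pi|-1})$ is a sequence of actions. It is *valid* if it can be executed from the empty state, and $\Pi(\delta)$ is the set of valid plans. Initial states and goals are expressed by actions at the two ends of a plan. These belong to $A$, and their meaning is hidden like that of any other action.

We write $uv$ for concatenation and $\pi_{\ne i}$ for $\pi$ without step $i$. We place a marker $\vdash$ at position $-1$ of every plan and a marker $\dashv$ after its end. By convention $\vdash$ deletes every variable. The markers have no other preconditions or effects.

**Definition 2.** *A gap for the variable $x$ in the plan $\sigma$ is a pair of positions $-1\le i<j<|\sigma|$ such that $\sigma_i$ deletes $x$, $\sigma_j$ requires $x$, and no action strictly between them adds $x$.*

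**Lemma 1.** *A plan is invalid if and only if it has a gap for some variable.*

*Proof.* If $(i,j)$ is a gap for $x$ and execution reaches step $j$, then $x$ is false there. Conversely, let $j$ be the first failing step and $x$ a false precondition. The last position $i<j$ that adds or deletes $x$ must delete it, so $(i,j)$ is a gap. □

The following variables are the witnesses of Bachor, Dekker, and Behnke (2025).

**Definition 3.** *Let $d\in A\cup\{\vdash\}$, $p\in A$, and $\{d,p\}\cap A\subseteq N\subseteq A$. The probe $\langle d,N,p\rangle$ is a variable that is deleted only by $d$ and $\vdash$, required only by $p$, and added by exactly the actions outside $N$.*

**Lemma 2.** *Let $x$ be a variable of $\delta$ such that $d$ deletes $x$, $p$ requires $x$, and no action in $N$ adds $x$. Then no plan in $\Pi(\delta)$ has a gap for $\langle d,N,p\rangle$.*

*Proof.* A gap for the probe starts at $d$ or $\vdash$, ends at $p$, and encloses only actions of $N$. It is therefore a gap for $x$. □

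### Plan Justification

**Definition 4.** *Step $i$ of a plan $\pi\in\Pi(\delta)$ is necessary in $\delta$ if $\pi_{\ne i}\notin\Pi(\delta)$. A valid plan is well-justified if all steps but the last are necessary. It is perfectly justified if no proper subsequence with the same final action is valid.*

**Definition 5.** *A demonstration is a plan in which some steps are marked. A domain explains it if the plan is valid and every marked step is necessary.*

Well-justification is the case in which all steps but the last are marked. Our algorithms accept any marking.

### Domain Learning

A hidden domain $\delta$ explains all demonstrations. The learner knows $A$ and must produce a domain $h$, its *hypothesis*, over variables of its own choosing. We use the two standard criteria of success (Littlestone 1988; Valiant 1984).

**Definition 6 (Online Learning).** *The learner receives an arbitrary sequence of demonstrations. It makes a mistake whenever its current hypothesis does not explain the next one, and it may then revise the hypothesis.*

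**Definition 7 (PAC Learning).** *The learner receives independent demonstrations from an unknown distribution and outputs a domain $h$. The error of $h$ is the probability that it does not explain a fresh demonstration.*

Both criteria are two-sided. A hypothesis that is too strict rejects the new plan, and one that is too permissive makes some marked step redundant.

### More General Settings of Domain Learning

We bound the additions only of actions that occur at marked steps. This covers three further situations.

First, dedicated initialization actions, which occur exactly at step $0$, may add arbitrarily many variables. We leave this step unmarked. One extra variable, added by these actions and required by all others, then makes it necessary in the hypothesis.

Second, exponentially many tasks can be described with few actions by an unmarked prefix that sets up the initial facts and an unmarked suffix that tests the goal facts (cf. Núñez-Molina, Gómez, and Geffner 2025).

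Third, an assignment to a finite-domain variable adds one variable–value pair and deletes the others. As deletions are unrestricted, our results apply to finite-domain actions with at most $k$ effects, and in particular to negative preconditions.

## Bounded Additions

We first describe the learner in terms of an abstract kind of evidence. Associate with every action $a$ a hidden list $x_{a,1},\dots,x_{a,k}$ of variables of $\delta$, its *suspects*. A shorter list is padded by repetition, and an empty one with a variable that no action mentions.

**Definition 8.** *A clue is a triple $(u,a,v)$ of a plan, an action, and a plan such that $uv$ has a gap $(i,j)$ with $i<|u|\le j$ for some suspect of $a$.*

**Lemma 3.**

*(i) Let the suspects of $a$ be its additions. If $uav$ is valid and $uv$ is not, then $(u,a,v)$ is a clue.*

*(ii) Let the suspects of $a$ be its preconditions. If $u$ is valid and $ua$ is not, then $(u,a,(a))$ is a clue.*

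*Proof.* (i) Take a gap of $uv$, say for $x$. Its ends do not form a gap in $uav$. Hence the inserted action lies between them and adds $x$. (ii) Since $u$ has no gap, every gap of $ua$ ends at the last step. □

A clue reveals neither which suspect has the gap nor where the gap begins and ends. We will guess this information, together with two reference actions for each of the other suspects.

**Definition 9.** *A signature for $a$ is a tuple*

$$\tau=(a,t,d_1,p_1,\dots,d_k,p_k)$$

*with $t\in[k]$, $d_s\in A\cup\{\vdash\}$, $p_s\in A\cup\{\dashv\}$, and $p_t\neq{\dashv}$. It is genuine if*

1. *for all $s$, $d_s$ adds or deletes $x_{a,s}$,*
2. *for all $s$, $p_s$ adds or requires $x_{a,s}$, or $p_s={\dashv}$, and*
3. *$d_t$ deletes $x_{a,t}$ and $p_t$ requires $x_{a,t}$.*

*We write $x(\tau)=x_{a,t}$.*

The number of signatures is at most

$$K:=k(n+1)^{2k+1}.$$

The learner can list them, but it does not know which ones are genuine.

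Fix a clue $(u,a,v)$. Let $\lambda(d)$ be the number of symbols we read, going left from the cut between $u$ and $v$, up to and including the first $d$. Define $\rho(p)$ likewise, going right. Markers count as symbols, and the value is $\infty$ if the symbol is not encountered.

**Definition 10.** *The span of a signature $\tau$ for $a$ on this clue is*

$$\sum_{s\in[k]}\bigl(\lambda(d_s)+\rho(p_s)\bigr).$$

*If it is finite, the window $W(\tau)$ is the set of actions that occur in $uv$ from the nearest $d_t$ left of the cut to the nearest $p_t$ right of the cut, inclusive.*

Span and window can be computed without knowing $\delta$. The next lemma is the core of our argument.

**Lemma 4.** *For every clue $(u,a,v)$ there is a genuine signature $\tau^*$ for $a$ of finite span with the following property. If $\tau$ is a genuine signature for $a$ whose span is at most that of $\tau^*$, then no action in $W(\tau)$ adds $x(\tau)$.*

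*Proof.* For each $s$, let $d_s^*$ be the nearest symbol left of the cut that adds or deletes $x_{a,s}$. It exists because of $\vdash$. Let $p_s^*$ be the nearest action right of the cut that adds or requires $x_{a,s}$, or $\dashv$ if there is none. Choose $t^*$ such that $x_{a,t^*}$ has a gap $(i,j)$ across the cut. This defines $\tau^*$.

*Claim: $\tau^*$ is a genuine signature.*

Conditions 1 and 2 hold by construction. The chosen occurrences of $d^*_{t^*}$ and $p^*_{t^*}$ lie within positions $i,\dots,j$, where no action adds $x_{a,t^*}$. So the former deletes this variable and the latter requires it.

*Claim: If $\tau$ is genuine and its span is at most that of $\tau^*$, then $d_s=d_s^*$ and $p_s=p_s^*$ for all $s$.*

By conditions 1 and 2 and the choice of nearest symbols, $\lambda(d_s)\ge\lambda(d_s^*)$ and $\rho(p_s)\ge\rho(p_s^*)$ for all $s$. The sum of the left-hand sides is at most the sum of the right-hand sides, so all $2k$ inequalities are equalities. Equal distances on the same side refer to the same position.

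Now let $t$ be the index in $\tau$, which may differ from $t^*$. By the choice of $d_t^*$ and $p_t^*$, no action strictly between them adds $x_{a,t}$. By condition 3 for $\tau$, the two ends delete and require $x_{a,t}$, so they do not add it either. □

The following example shows why a signature must describe all suspects. Let $\mathtt a$ add $x$ and $y$, let $\mathtt b$ add $x$, let $\mathtt p$ require $x$, and let $\mathtt q$ require $y$. In the plan $(\mathtt a,\mathtt p)$, the pair $(\vdash,\mathtt p)$ correctly explains why $\mathtt a$ is necessary. In $(\mathtt b,\mathtt a,\mathtt p,\mathtt q)$, this pair is closer to $\mathtt a$ than the correct pair $(\vdash,\mathtt q)$, but its window contains $\mathtt b$, which adds $x$. Full signatures reverse the preference. On the second plan, the signature with pairs $(\vdash,\mathtt p),(\vdash,\dashv)$, which arises from the first plan, has span 8. The one with pairs $(\mathtt b,\mathtt p),(\vdash,\mathtt q)$ has span 6.

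**The learner.** It maintains a set of *live* signatures, initially some set $S_0$, and for each signature a set $N_\tau\subseteq A$, initially empty. Its hypothesis $h$ has one probe $\langle d_t,N_\tau,p_t\rangle$ for every live $\tau$ with $N_\tau\ne\emptyset$. There are two updates.

- **Tighten** takes a clue $(u,a,v)$ with $uv\in\Pi(h)$. It selects a live signature $\tau$ for $a$ of minimum finite span and replaces $N_\tau$ by $N_\tau\cup W(\tau)$. If there is no such signature, it aborts.
- **Relax** takes a plan $\pi\in\Pi(\delta)\setminus\Pi(h)$. It permanently removes every signature whose probe has a gap in $\pi$.

Every window contains $p_t$ and, unless it is the marker, $d_t$. The probes are therefore well-defined.

**Lemma 5.** *Every sequence of completed updates has length at most $(n+1)|S_0|$. If $S_0$ contains the signature $\tau^*$ of every clue received, then Tighten never aborts.*

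*Proof.* By Lemma 1, Relax removes at least one signature. Tighten strictly enlarges $N_\tau$: otherwise $\emptyset\ne W(\tau)\subseteq N_\tau$, so the probe of $\tau$ is in $h$ and has a gap in $uv$, contradicting $uv\in\Pi(h)$. Each signature is thus enlarged at most $n$ times and removed at most once. This count does not use any property of $\delta$.

*Claim: At all times, every genuine $\tau\in S_0$ is live and no action in $N_\tau$ adds $x(\tau)$.*

This holds initially. By Lemma 2, Relax then removes no genuine signature. In Tighten, $\tau^*$ is live, so some signature $\tau$ is selected, and its span is at most that of $\tau^*$. If $\tau$ is not genuine, the claim is unaffected. If it is genuine, the claim is preserved by Lemma 4. □

### Well-Justified Plans

We obtain our main result. Let $M:=(n+1)K=k(n+1)^{2k+2}$.

**Theorem 1.** *Suppose that every action at a marked step has at most $k$ additions in $\delta$. There is an online learner that, given only $A$ and $k$, makes at most $M$ mistakes. Its hypotheses are domains with at most $K$ variables, and it processes each demonstration in time polynomial in $M$ and the length of the plan.*

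*Proof.* Let the suspects of each such action be its additions, and let $S_0$ contain all signatures. The suspects of other actions play no role. Suppose $h$ does not explain a demonstration with plan $\pi$. If $\pi\notin\Pi(h)$, call Relax. Otherwise $\pi=uav$ for some marked occurrence of $a$ with $uv\in\Pi(h)$. Since this step is necessary in $\delta$, Lemma 3(i) shows that $(u,a,v)$ is a clue, and we call Tighten.

Every mistake causes one update, so Lemma 5 gives the bound. A round consists of at most $|\pi|+1$ plan validations and one pass over the signatures. □

The learner need not converge to the hidden variables. It may split one of them into many probes, and it keeps spurious probes for as long as no plan refutes them.

**Corollary 1.** *Under the same assumption, for every distribution and all $\varepsilon,\eta\in(0,1)$, a domain with error at most $\varepsilon$ can be found with probability at least $1-\eta$ from*

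$$m=\left\lceil\frac{M+\ln(1/\eta)}{\varepsilon}\right\rceil$$

*demonstrations, in time polynomial in $M$ and their total length.*

*Proof.* Feed unexplained demonstrations from the sample to the online learner until none is left. This takes at most $M$ rounds. Every hypothesis is specified by one subset of $A$ per signature, with $\emptyset$ for removed signatures, so there are at most $2^{nK}\le e^M$ possible hypotheses. By the union bound (Blumer et al. 1987), the probability that one with error above $\varepsilon$ explains the whole sample is at most $e^Me^{-\varepsilon m}\le\eta$. □

For a given set of plans we need not know $k$, and the exponent of the running time need not depend on it.

**Theorem 2.** *There is a single polynomial-time algorithm with the following property. Given demonstrations that are explained by some domain with at most $k$ additions per action, where $k$ is not part of the input, it outputs a domain with at most $k(n+1)^{2k+1}$ variables that explains them.*

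*Proof.* Let $\ell$ be the total length of the plans and $K_j=j(n+1)^{2j+1}$. For $j=1,2,\dots$, as long as $K_j\le\ell$, run the procedure of Corollary 1 with parameter $j$. Return the result of the first run that does not abort. The count in Lemma 5 holds even if $j$ is too small, so each run has at most $(n+1)\ell$ updates. The run with $j=k$ does not abort, so a returned domain has at most $K_k$ variables.

If nothing is returned, then $K_k>\ell$, and we use one witness per step as in Bachor, Dekker, and Behnke (2025). For a marked step $i$ of $\pi$, each pair of positions of $\pi_{\ne i}$ defines a probe $\langle d,N,p\rangle$, where $d$ and $p$ are the symbols at these positions and $N$ is the set of actions from one to the other, inclusive. Select one that has no gap in any given plan. It exists by Lemmas 1 and 2, and it invalidates $\pi_{\ne i}$. At most $\ell<K_k$ probes are selected. □

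Thus the dependence on the length of the data in their Corollary 1 can be removed. Finding a smallest domain remains NP-hard for $k=1$, because the domain constructed in the proof of their Theorem 3 has one addition per action.

## Bounded Preconditions

A domain that explains new demonstrations may still admit invalid plans unlike any the demonstrator would produce, and a planner may find these. We now show how to remove such errors when plans can be tried out. The only feedback is the step at which execution stops.

**Definition 11.** *A counterexample to $h$ is either a plan in $\Pi(\delta)\setminus\Pi(h)$, or a plan in $\Pi(h)\setminus\Pi(\delta)$ together with its first step that fails in $\delta$.*

**Theorem 3.** *Suppose that every action has at most $k$ preconditions in $\delta$, with no restriction on effects. There is a learner that receives at most $k(n+1)^{k+2}$ counterexamples, however they are chosen. In particular, if counterexamples are supplied as long as any exist, it ends with $\Pi(h)=\Pi(\delta)$. Its hypotheses have at most $k(n+1)^{k+1}$ variables, and each update takes time polynomial in this number and the length of the counterexample.*

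*Proof.* Let the suspects of an action be its preconditions. Let $S_0$ consist of the signatures $(a,t,d_1,a,\dots,d_k,a)$, so that $|S_0|\le k(n+1)^{k+1}$.

On a valid counterexample, call Relax. An invalid one has a prefix $ua$ with $u\in\Pi(\delta)$ and $ua\in\Pi(h)\setminus\Pi(\delta)$. By Lemma 3(ii) we can call Tighten on $(u,a,(a))$. Since $a$ fails, it has a precondition, and so it requires every entry of its padded list of suspects. Hence $p_s^*=a$ for all $s$ and $\tau^*\in S_0$. Lemma 5 applies. □

Let a *task* be any set $T$ of plans with $T\cap\Pi(\delta)\neq\emptyset$, for example the plans with a given set-up prefix, a given goal suffix, and ordinary actions in between. Consider an agent that can call a complete planner on its hypothesis, try plans from the start, and request a solution from a teacher.

**Corollary 2.** *Under the assumption of Theorem 3, the agent can solve every task in an arbitrary sequence with at most $k(n+1)^{k+2}$ failed executions and requests in total.*

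*Proof.* The agent asks the planner for a plan in $T\cap\Pi(h)$ and tries it. If it fails, it is a counterexample, and the agent updates $h$ and repeats. If $T\cap\Pi(h)=\emptyset$, the agent requests a solution, which is also a counterexample. □

The teacher is needed even for $k=1$. Let $\mathtt i$ add $x$, let $\mathtt g$ require $x$, and for each $j\in[m]$ let an unknown one of $\mathtt t_j,\mathtt f_j$ delete $x$. Consider the task consisting of the $2^m$ plans that start with $\mathtt i$, choose one action from each pair in turn, and end with $\mathtt g$. Exactly one is valid, and all others fail at the same step. An unaided deterministic agent can therefore be made to fail $2^m-1$ times.

## Lifted Domains

A *lifted domain* has action schemas whose preconditions and effects are atoms over their parameters. It stands for its grounding, so all earlier definitions apply. The objects may differ from plan to plan. We assume that distinct parameters are bound to distinct objects, which can be arranged by giving each equality type of the argument list its own schema.

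The learner knows the schema names, their numbers of parameters, $k$, and a bound $r$ on the arity of predicates. It does not know the predicates.

**Definition 12** (Gösgens, Jansen, and Geffner 2025)**.** *A pattern $b[f]$ of arity $j$ consists of a schema $b$ and a tuple $f$ of $j$ distinct parameter positions of $b$.*

Let $\nu$ be the number of patterns of arity at most $r$. If every schema has at most $q$ parameters, then $\nu$ is at most $(q+1)^r$ times the number of schemas.

**Theorem 4.** *Theorems 1 and 3 and Corollaries 1 and 2 hold for lifted domains. The hypotheses are lifted domains with at most $k(\nu+1)^{3k}$ predicates. The bounds on mistakes and counterexamples, and the value of $M$, become $k(\nu+1)^{3k+1}$, regardless of the number of objects.*

*Proof.* We may assume that no atom repeats a parameter. Indeed, since bindings are injective, atoms with different types of repetition never have the same grounding, so each type can receive its own predicate of lower arity.

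*Predicates as variables.* Say that $b[f]$ adds the predicate $P$ if $b$ adds $P$ applied to the parameters at positions $f$, and likewise for deleting and requiring. A $j$-ary predicate is then the same thing as a variable over the alphabet of $j$-ary patterns. In particular, every probe over this alphabet defines a predicate.

Let $\mathbf o$ be a tuple of $j$ distinct objects. The *projection* $\sigma|\mathbf o$ replaces each ground action $b(\mathbf c)$ whose arguments include all of $\mathbf o$ by the unique pattern $b[f]$ with $\mathbf c_f=\mathbf o$, and it omits all other actions. The ground atom $P(\mathbf o)$ has a gap in $\sigma$ exactly when $P$ has a gap in $\sigma|\mathbf o$. The same holds for gaps across a cut. Applying the proof of Lemma 2 to each projection shows that the lemma holds for predicates.

*Signatures.* The suspects of a schema $b$ are $k$ of its atoms, namely its additions or its preconditions. Let the $s$-th have predicate $P_{b,s}$ and positions $f_{b,s}$. The suspects of a ground action are the corresponding ground atoms, and Lemma 3 applies unchanged.

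A signature is now a tuple $(b,t,(f_s,d_s,p_s)_{s\in[k]})$. Here $b[f_s]$ is a pattern of arity at most $r$, and $d_s,p_s$ are patterns of the same arity or the respective markers, with $p_t\ne{\dashv}$. There are at most $k\nu^k(\nu+1)^{2k}$ signatures, and all are initially live. A signature is genuine if $f_s=f_{b,s}$ for all $s$ and conditions 1–3 of Definition 9 hold for the predicates $P_{b,s}$.

On a clue $(u,b(\mathbf c),v)$, we measure $\lambda(d_s)$ in $u|\mathbf c_{f_s}$ and $\rho(p_s)$ in $v|\mathbf c_{f_s}$. The window is taken in $(uv)|\mathbf c_{f_t}$. Thus $N_\tau$ is a set of patterns of arity $|f_t|$.

*Correctness.* All genuine signatures for $b$ measure their $s$-th pair of distances in the same projection. Choose $d_s^*$ and $p_s^*$ in that projection. The proof of Lemma 4 compares distances separately for each $s$, so it remains valid. The invariant of Lemma 5 follows from Lemmas 2 and 4 as before.

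If Tighten did not enlarge $N_\tau$, the predicate of $\tau$ applied to $\mathbf c_{f_t}$ would have a gap in $uv$, contradicting $uv\in\Pi(h)$. So each signature causes at most $\nu+1$ updates. A hypothesis is specified by one set of patterns per signature, which gives the count needed in Corollary 1. Finally, validating a plan in $h$ involves only the atoms that its steps require, at most one per step and predicate, and hence takes polynomial time. □

## Lower Bounds

All our lower bounds use variants of one construction. Let $k\ge2$, let $C_1,\dots,C_k\subseteq[m]$ be pairwise disjoint, and let

$$\varphi(y)=\bigwedge_{s\in[k]}\ \bigvee_{j\in C_s}y_j .$$

The domain $\delta_\varphi$ has $n=2m+k+1$ actions and no deletions:

- For $j\in[m]$, both $\mathtt t_j$ and $\mathtt f_j$ add $z_j$ and, if $j>1$, require $z_{j-1}$. If $j\in C_s$, then $\mathtt t_j$ also adds $x_s$.
- The action $\mathtt{fix}$ adds $x_1,\dots,x_k$.
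- For $s\in[k]$, the action $\mathtt g_s$ requires $z_{m+s-1}$ and $x_s$ and adds $z_{m+s}$.

Every action has at most two preconditions and $k$ additions. For $y\in\{0,1\}^m$, let $\alpha_y$ be the sequence whose $j$-th action is $\mathtt t_j$ if $y_j=1$ and $\mathtt f_j$ otherwise. Let $\gamma=(\mathtt g_1,\dots,\mathtt g_k)$ and

$$\pi_y=\begin{cases}\alpha_y\,\gamma&\text{if }\varphi(y)=1,\\ \alpha_y\,\mathtt{fix}\,\gamma&\text{if }\varphi(y)=0.\end{cases}$$

The plan $\alpha_y\gamma$ is valid exactly when $\varphi(y)=1$. The variables $z_j$ force every valid subsequence of $\pi_y$ ending in $\mathtt g_k$ to contain $\alpha_y\gamma$. Hence $\pi_y$ is perfectly justified.

We also use a simpler domain $\delta'_\varphi$ with actions $\mathtt t_j,\mathtt f_j,\mathtt g$. Here $\mathtt t_j$ adds $x_s$ if $j\in C_s$, the action $\mathtt g$ requires $x_1,\dots,x_k$, and there are no other preconditions or effects. The plan $\alpha_y\mathtt g$ is valid if $\varphi(y)=1$ and otherwise fails at its last step.

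**Lemma 6.** *From a domain $h$ with at most $B$ variables, we can compute in polynomial time a CNF formula $H$ with at most $B(m+k)^2$ clauses such that $H(y)=1$ if and only if $\alpha_y\gamma\in\Pi(h)$. If $\pi_y$ is well-justified in $h$, then $H(y)=\varphi(y)$. The first statement also holds with $\mathtt g$ in place of $\gamma$.*

*Proof.* Fix a variable of $h$ and one of the at most $(m+k)^2$ pairs of positions. Being a gap is a conjunction of conditions on single positions, each of which is a constant or a literal in $y$. Its negation is a clause, and by Lemma 1 the conjunction of these clauses is the required formula.

If $\varphi(y)=1$, the validity of $\pi_y$ in $h$ gives $H(y)=1$. If $\varphi(y)=0$, the necessity of $\mathtt{fix}$ in $h$ gives $H(y)=0$. □

### Number of Mistakes

The following bound needs no complexity assumption and allows unlimited running time.

**Theorem 5.** *Let $m\ge3$ satisfy $m\ge2k^2\ln m$, let $B\ge1$, and put $w=\lceil\log_2(B(m+k)^2)\rceil$. Every deterministic online learner whose hypotheses have at most $B$ variables makes at least*

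$$\left(\frac{m}{2kw\ln m}\right)^k-1$$

*mistakes on some sequence of well-justified plans of some $\delta_\varphi$. The same bound holds for the number of counterexamples for $\delta'_\varphi$.*

*Proof.* Let $q=2k\ln m/m$, so that $kq\le1$. Draw $\varphi$ at random: independently, each $j\in[m]$ joins $C_s$ with probability $q$ for each $s$, and joins no clause with probability $1-kq$.

*Claim: For every hypothesis there is a $y$, chosen without reference to $\varphi$, with $\Pr[\varphi(y)=H(y)]\le(wq)^k$.*

Remove the tautological clauses of $H$. Suppose some clause has at most $m/2$ positive literals. Set their variables to $0$ and all others to $1$. Then $H(y)=0$, while

$$\Pr[\varphi(y)=0]\le k(1-q)^{m/2}\le km^{-k}\le(wq)^k.$$

Otherwise every clause has more than $m/2$ positive literals. In any nonempty set of such clauses, some variable occurs positively in more than half of them. Choosing greedily, we find at most $w$ variables that include a positive literal of every clause. Set exactly these to $1$. Then $H(y)=1$. For $\varphi(y)=1$, some ordered $k$-tuple of distinct chosen variables must belong to $C_1,\dots,C_k$, respectively. This has probability at most $w^kq^k$, which proves the claim.

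In each round the adversary takes this $y$ and presents the plan $\pi_y$ that corresponds to the value $\varphi(y)=1-H(y)$. The resulting sequence does not depend on $\varphi$. For any number of rounds $R<(wq)^{-k}$, the union bound yields a $\varphi$ that takes all $R$ asserted values. For this $\varphi$, all presented plans are well-justified, and each is a mistake by Lemma 6.

For $\delta'_\varphi$, the adversary presents $\alpha_y\mathtt g$ as valid if $H(y)=0$ and as failing at its last step if $H(y)=1$. □

For fixed $k$ and hypotheses of polynomial size, the bound is $\Omega((n/\log^2n)^k)$. The optimal exponent of $n$ thus lies between $k$ and $2k+2$ in Theorem 1, and between $k$ and $k+2$ in Theorem 3.

### Running Time

Call a randomized PAC learner *efficient* if, for every distribution, it outputs a domain of error at most $\varepsilon$ with probability at least $2/3$, in time polynomial in $1/\varepsilon$ and a given bound on the size of $\delta$ and the plan lengths.

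We use the following theorem of Alekhnovich et al. (2008): unless NP = RP, no polynomial-time algorithm PAC learns DNF formulas with DNF hypotheses, even if these may be polynomially larger than the target. By negation, the same holds for CNF formulas.

**Theorem 6.** *Unless* NP = RP*, there is no efficient PAC learner in any of the following settings.*

*(i) The plans are well-justified and additions are unbounded. This holds even with at most two preconditions per action and no deletions.*

*(ii) The plans are perfectly justified, and the error is the probability that a fresh plan is not perfectly justified in $h$. This holds even with at most two preconditions, two additions, and one deletion per action.*

*(iii) The plans are arbitrary and are labeled as valid or with their first failing step, and the error is the probability of misjudging validity. This holds even with at most one addition per action and no deletions.*

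*Proof.* We turn an efficient learner into one for CNF formulas, using the substitution technique of Kearns et al. (1987). Let $\psi$ be an unknown CNF formula. By repeating clauses, we may assume that their number $k\ge2$ is known. Introduce a coordinate $(s,L)$ for each $s\in[k]$ and each literal $L$, and let $C_s$ contain $(s,L)$ if $L$ occurs in clause $s$. These sets are disjoint.

Map an assignment $\xi$ to the vector $y(\xi)$ whose coordinate $(s,L)$ is the value of $L$ under $\xi$. This map does not depend on $\psi$, and $\varphi(y(\xi))=\psi(\xi)$. A CNF formula in $y$ becomes one in $\xi$ by substituting literals. It therefore suffices to obtain from $h$ a CNF formula whose error for $\varphi$ is at most the error of $h$. The confidence $2/3$ can then be amplified by repetition and testing.

(i) Convert each example $(y,\varphi(y))$ into the plan $\pi_y$ of $\delta_\varphi$ and apply Lemma 6.

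(ii) In $\delta_\varphi$ and $\pi_y$, replace $\mathtt{fix}$ by the sequence $\mathtt r_1,\dots,\mathtt r_k$. Introduce variables $e_1,\dots,e_{k-1}$ and put $e_0=e_k=z_m$. Let $\mathtt r_s$ require $e_{s-1}$ and add $e_s$ and $x_s$. In addition, let $\mathtt r_1$ delete $z_m$. This domain meets the stated bounds, and every $\pi_y$ is valid.

*Claim: Every $\pi_y$ is perfectly justified.*

For $\varphi(y)=1$ the earlier argument applies. Let $\varphi(y)=0$ and consider a valid subsequence ending in $\mathtt g_k$. It contains all of $\gamma$. Some $x_s$ is not added by $\alpha_y$, so it contains $\mathtt r_s$, hence $\mathtt r_1$, and hence all of $\alpha_y$. Since $\mathtt r_1$ deletes $z_m$, which $\mathtt g_1$ requires, it also contains $\mathtt r_k$ and thus all of $\mathtt r_1,\dots,\mathtt r_k$. It is therefore $\pi_y$ itself.

If $\pi_y$ is perfectly justified in $h$, then $\alpha_y\gamma\in\Pi(h)$ exactly when $\varphi(y)=1$. The formula $H$ of Lemma 6 is again as required.

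(iii) Convert each example into the labeled plan $\alpha_y\mathtt g$ of $\delta'_\varphi$ and apply Lemma 6. □

**Remark.** Daniely and Vardi (2021) show that, if local pseudorandom generators with every polynomial stretch exist, then for any $q(N)\to\infty$, DNF formulas with $N$ variables and $q(N)$ terms cannot be learned in polynomial time. Reduction (i) maps $k$ clauses to $k$ additions. Letting $q$ grow slowly enough, we see that under their assumption the running time in Corollary 1 cannot be improved to $f(k)$ times a fixed polynomial, for any computable $f$.

## Conclusion

Non-redundancy makes unobserved domain learning efficient when actions have boundedly many additions. A polynomial-time learner then finds an ordinary STRIPS domain, ground or lifted, in which unseen plans are valid and well-justified with high probability. With boundedly many preconditions and feedback from execution, the same learner supports planning with polynomially many failures and requests for help, without observing any state.

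The lower bounds show what these results depend on. The exponent in the mistake bound must grow linearly with $k$ for hypotheses of polynomial size. Bounded additions do not suffice for labeled plans or for perfect justification, where an invalid plan does not identify an action that would have supplied the missing variable.

Two questions remain open. The optimal exponent for well-justified plans lies between $k$ and $2k+2$, and we do not know its value. Also, our analysis assumes that every marked step is in fact necessary. Recorded plans are often only nearly well-justified, and it would be useful to know how much redundancy an efficient learner can tolerate.
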